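# Pricing a Railpass on a Disconnected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A company sells a pass for a network of $k$ segments in the plane, and each of $n$ customers buys it if it saves enough walking. Cardinal, Labbé, Langerman and Palop find the best price in near-linear time when the network is connected. Otherwise they compute one shortest path per customer. We ask whether these computations can share work, and show that the answer depends on the metric.

For the Euclidean distance and $n=\Theta(k^\alpha)$ with $0<\alpha\le1$, the Strong Exponential Time Hypothesis excludes $O((nk)^{1-\gamma})$ time for every $\gamma>0$. This holds even for deciding whether a network of horizontal segments can earn anything. Expected time $O(nk\operatorname{polylog}k+n\log n)$ suffices for all axis-parallel networks. For the Manhattan distance, networks of horizontal segments can be priced in $O((n+k)^{5/3}\operatorname{polylog}(n+k))$ time. The lower bound also applies to computing $n$ Euclidean shortest-path distances among $k$ rectangular obstacles.

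## 1 Introduction

Imagine a city with many moving walkways, all covered by one pass. A pedestrian buys the pass if the best sequence of walkways saves more than the pass costs. To set the price, the operator would like to know what every pedestrian saves. Since they all use the same walkways, one may hope to do much better than planning each trip separately.

This is the *fixed pricing* model of Cardinal, Labbé, Langerman and Palop [5]. Here the network $\mathcal N$ is a union of $k$ segments with disjoint relative interiors, and customer $i$ travels from $s_i$ to $t_i$, for $1\le i\le n$. Let $d$ be the Euclidean ($L_2$) or Manhattan ($L_1$) distance, and let $\delta(s,t)$ be the least length outside $\mathcal N$ of a route from $s$ to $t$. A cheapest route can be taken to alternate between straight *walks* and *rides* on distinct segments, since one may ride each segment from the first contact with it to the last.

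The *saving* of customer $i$ is $\sigma_i=d(s_i,t_i)-\delta(s_i,t_i)$. A fare $R$ yields the profit
$$B(R)=R\cdot|\{i:\sigma_i\ge R\}|,$$
so sorting the savings gives the best fare. In the other model of [5], *proportional pricing*, customers pay $R$ per unit of length ridden.

For connected networks, fixed pricing reduces to nearest neighbor queries and takes $O(n\log n+(n+k)\log k)$ time [5]. For disconnected networks, the bound in [5] is $O(n(\log n+S))$, where $S$ is the time for one shortest path. Our question is whether the product $nS$ is necessary.

Shortest paths among zero-cost regions were studied by Gewali et al. [12], who gave a quadratic algorithm for one pair of points. Gudmundsson et al. [13] gave spanners for approximating them. For many pairs, planar graphs suggest that work can be shared: $k$ distances in a planar graph of size $k$ can be found in strongly subquadratic time [3], and there are exact distance oracles of almost linear size (see [18]). For two-point queries among polygonal obstacles, the known structures with logarithmic query time have large polynomial size [2, 6]. We know of no earlier quadratic lower bound for answering $k$ such queries, among either zero-cost regions or obstacles.

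Our lower bounds assume the Strong Exponential Time Hypothesis (SETH) [15]: for every $\gamma>0$ there is a $K$ such that $K$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\gamma)\nu})$ time. The reductions are deterministic and produce integers of $O(\log k)$ bits, so they apply in whichever machine model, deterministic or randomized, SETH is assumed. Our algorithms use the real RAM. The notation $\tilde O$ hides polylogarithmic factors.

Section 2 proves that a problem on aligned points is hard. Section 3 deduces the lower bound for Euclidean pricing, and Section 4 the one for obstacles. Section 5 gives a nearly matching algorithm for axis-parallel networks. Section 6 gives the subquadratic algorithm for horizontal segments under $L_1$. We do not determine the complexity when $n$ is much larger than $k$, nor extend the two algorithms to more orientations.

## 2 Turnstiles

We begin with a problem that involves no distances. An instance of ALIGNMENT consists of:

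- integers $0=x_1<\dots<x_L$, with $L\ge2$;
- sets $Y_1,\dots,Y_L$ of nonnegative integers, of total size $k\ge L$;
- a set $C$ of $n$ nonnegative integers.

The points $(x_j,y)$ with $y\in Y_j$ are the *turnstiles* of column $j$. The question is whether some line with slope in $C$ contains a turnstile of every column.

With two columns this is 3SUM [10]. With more columns it can express satisfiability. We encode assignments by residues modulo primes, a device that goes back to Stockmeyer and Meyer [19]. Part of the assignment is stored in the intercept $a$ of a line and the rest in its slope $c$. At abscissa $p/q$, the height of the line determines $qa+pc$, and hence both $a\bmod p$ and $c\bmod q$. One column can therefore test clauses that involve both parts.

**Lemma 1** *Let $0<\alpha\le1$ be rational and let $\gamma>0$. Under SETH, ALIGNMENT cannot be solved in $O((nk)^{1-\gamma})$ time, even when $n=\lceil k^\alpha\rceil$ and all numbers are at most $2k^2$.*

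**Proof.** We may assume $\gamma\le\alpha/(1+\alpha)$. Consider a $K$-CNF formula on $\nu$ variables, and let $m=\lceil(4K+4)/\gamma\rceil$. Constants in this proof may depend on $K$, $m$ and $\alpha$.

Split the variables into $m$ blocks of size at most $\lceil\nu/m\rceil$, and let $w=2^{\lceil\nu/m\rceil}$. By Bertrand's postulate, we can give the blocks distinct primes in $(w,2^mw]$. We read the lowest bits of a residue modulo such a prime as an assignment to its block. Every assignment arises in this way.

Call the first $m'=\lfloor\alpha m/(1+\alpha)\rfloor$ blocks *slope blocks* and the others *intercept blocks*. Let $Q$ and $P$ be the respective products of their primes. We set
$$C=\{0,\dots,Q-1\},\qquad Y_1=\{Qa:0\le a<P\}.$$

We add one column for each set $T$ of $K$ blocks. Let $p$ be the product of the primes of the intercept blocks in $T$, and $q$ that of the slope blocks in $T$. An integer $z$ defines an assignment to the blocks of $T$: for a prime $\pi$ dividing $p$ use the residue $zq^{-1}\bmod\pi$, and for a prime $\pi$ dividing $q$ use $zp^{-1}\bmod\pi$. Call $z$ *good* if this assignment satisfies all clauses whose variables lie in the blocks of $T$. The column is
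$$x_T=\frac{Qp}{q},\qquad Y_T=\Big\{\frac Qq\,z:\ 0\le z<qP+pQ,\ z\text{ good}\Big\}.$$
By unique factorization, the $x_T$ are distinct positive integers.

A line with slope in $C$ through a turnstile of the first column has equation $y=Qa+cx$, where $0\le a<P$ and $0\le c<Q$. The residues of $a$ modulo the intercept primes and of $c$ modulo the slope primes define an assignment to all variables. By the Chinese remainder theorem, every assignment occurs.

At $x_T$ the line has height $(Q/q)z$ with $z=qa+pc$. This $z$ defines exactly the restriction of that assignment to $T$. Every clause lies within some $T$, so the line meets a turnstile in every column if and only if its assignment satisfies the formula.

We now count. There are $O(1)$ columns, and $m'\le m-m'\le m/(1+\alpha)+1$. We can therefore choose an integer
$$k=\Theta\big(w^{m/(1+\alpha)+K+1}\big)$$
with $P+\sum_T(qP+pQ)\le k$ and $Q\le k^\alpha$. All abscissas are then at most $k^2$, and all ordinates are less than $k^2$.

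Add the integers $k^2,k^2+1,\dots$ to $Y_1$ and to $C$ until there are exactly $k$ turnstiles and $n=\lceil k^\alpha\rceil$ slopes. A line using a new value passes above the second column, so the answer is unchanged. All numbers are at most $2k^2$.

The construction takes $k\,\nu^{O(1)}$ time, and $k=O((nk)^{1-\gamma})$ by our assumption on $\gamma$. Moreover,
$$nk=O(w^{m+2K+2})=O\big(2^{(1+\gamma/2)\nu}\big).$$
An $O((nk)^{1-\gamma})$ algorithm would thus solve $K$-SAT in $2^{(1-\gamma/2)\nu}\nu^{O(1)}$ time for every $K$, contradicting SETH. □

## 3 Moving Walkways

We now use the $L_2$ distance. Each turnstile becomes a very short walkway, and each slope becomes a customer with a very long trip in that direction. Because the trip is long, the detour to reach the network costs almost the same wherever the customer enters it. Changing direction between walkways, however, costs more than all the walkways can repay. We set the detour so that exactly $L$ rides are needed to pay for it.

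Take an instance from Lemma 1, and let $M=2k^2$ and $g=M^{-5}$. We assume that $M$ is larger than a suitable absolute constant. All implied constants in the estimates below are absolute. The *box* of a turnstile $(x_j,y)$ is
$$[M^2x_j,\ M^2x_j+g]\times[y-g,\ y+g],$$
and its *walkway* is the segment $[M^2x_j,M^2x_j+g]\times\{y\}$. Let $\mathcal N$ be the union of the walkways.

Fix $c\in C$, and let $u=(\cos\theta,\sin\theta)$, where $\theta=\arctan(c/M^2)$. Then $\tan\theta\le1/M$ and $\cos\theta=1-O(M^{-2})$. For a vector $w$, let $w_\perp$ be its component orthogonal to $u$, and define its *excess* as $e(w)=|w|-w\cdot u\ge0$. We have
$$e(w)\,(|w|+w\cdot u)=w_\perp^2. \tag{1}$$

Call two turnstiles $(x_j,y)$ and $(x_{j'},y')$ *aligned* if $y'-y=c(x_{j'}-x_j)$. If they are not aligned, the two sides differ by at least 1. Any vector $w$ from one box to the other then has $|w_\perp|\ge(1-3g)\cos\theta\ge1/2$. Since $|w|\le2M^3$, equation (1) gives
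$$e(w)\ge\frac1{16M^3}. \tag{2}$$

Let $H=(2L-1)M^4$ and $F=2(2L-1)M^{13}$, so that $H^2/F=(L-\frac12)g$. The customer for slope $c$ travels between
$$s_c=\Big(-F,\ -\frac{cF}{M^2}-H\Big)\quad\text{and}\quad t_c=\Big(F,\ \frac{cF}{M^2}-H\Big).$$

**Lemma 2** *If a line of slope $c$ contains a turnstile of every column, then the customer for $c$ saves at least $g/4$. Otherwise this customer saves nothing.*

**Proof.** Consider a route whose walks are the vectors $w_0,\dots,w_r$ and whose rides are the vectors $\rho_1,\dots,\rho_r$. These vectors sum to $t_c-s_c$, which has direction $u$. Hence the route saves
$$|t_c-s_c|-\sum_{i=0}^r|w_i|=\sum_{i=1}^r\rho_i\cdot u-\sum_{i=0}^re(w_i). \tag{3}$$

Suppose $r\ge1$, and let $w$ be the first or the last walk. Every point of $\mathcal N$ lies at distance $(H+O(M^2))\cos\theta$ from the line $s_ct_c$, so $|w_\perp|=H(1+O(M^{-2}))$. The horizontal component of $w$ is $F+O(M^3)$, and its vertical component is $O(F/M)$. Thus $|w|$ and $w\cdot u$ are both $F(1+O(M^{-2}))$. By (1), and since $L\le M$,
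$$e(w_0)+e(w_r)=\big(L-\tfrac12\big)g+O(g/M). \tag{4}$$

If the line exists, ride its $L$ walkways in full from left to right. The rides contribute $Lg\cos\theta=Lg-O(g/M)$ to (3). Each walk between consecutive walkways has $|w_\perp|\le g$ and $w\cdot u\ge1$, hence excess at most $g^2$. The route therefore saves $g/2-O(g/M)\ge g/4$.

Conversely, consider a route with positive saving that rides $r$ distinct walkways. The rides contribute at most $rg$, so (3) and (4) give $r\ge L$. Also $rg\le kg<1/(16M^3)$, so by (2) any two consecutive turnstiles of the route are aligned. Its $r$ turnstiles thus lie on one line of slope $c$. They lie in distinct columns, so every column contains one of them. □

**Theorem 3** *Let $0<\alpha\le1$ be rational and let $\gamma>0$. Under SETH, neither of the following can be done in $O((nk)^{1-\gamma})$ time for the $L_2$ distance:*

*(a) deciding whether the maximum profit is positive, under fixed or under proportional pricing;*

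*(b) finding a fixed fare whose profit is at least $k^{-\beta}$ times the maximum, for any constant integer $\beta\ge0$.*

*This holds even when $n=\Theta(k^\alpha)$, the network consists of $k$ disjoint horizontal segments of equal length, and all coordinates are integers of $O(\log k)$ bits.*

**Proof.** Scale the construction by $M^5$. The coordinates become integers, and the walkways have length 1.

If the ALIGNMENT instance is negative, Lemma 2 shows that nobody gains from the network even when it is free. The profit is then zero in both models. If it is positive, some customer saves at least $1/4$. That customer pays a fixed fare of $1/4$, and also rides a positive length at any small enough proportional rate. Part (a) follows from Lemma 1.

For (b), add a customer whose endpoints lie on one walkway, at distance $\eta=1/(5(n+1)k^\beta)$ from each other. This customer saves exactly $\eta$. In a negative instance, the maximum profit is positive and every fare with positive profit is at most $\eta$. In a positive instance, the fare $R$ found satisfies $(n+1)R\ge k^{-\beta}/4$, so $R>\eta$. The fare thus reveals the answer. A further scaling by $1/\eta$ restores integer coordinates. □

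In these instances the savings are polynomially small compared with the lengths of the trips. This is why good approximations of $\delta$ do not give approximations of the profit.

## 4 City Walls

The same trips show that shortest paths among obstacles cannot share work either. We turn the turnstiles into gaps in parallel walls, as Gajentaan and Overmars [10] do for visibility problems.

**Theorem 4** *Let $0<\alpha\le1$ be rational and let $\gamma>0$. Under SETH, the Euclidean shortest-path distances between $n=\Theta(k^\alpha)$ given pairs of points, in a rectangle containing $k$ disjoint axis-parallel rectangular obstacles, cannot be computed in $O((nk)^{1-\gamma})$ time. This holds even if the points lie on the outer boundary and a relative error of $k^{-21}$ is allowed.*

**Proof.** We keep the boxes of Section 3, but now let $F=M^6$ and $H=0$ in the definition of $s_c$ and $t_c$. The outer rectangle is $[-F,F]\times[-2F,2F]$. For each column, take the wall $[M^2x_j,M^2x_j+g]\times[-F,F]$ and cut out its boxes. This leaves $k+L\le2k$ obstacles. The length of a polygonal path from $s_c$ to $t_c$ is $|t_c-s_c|$ plus the total excess of its edges.

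Suppose the line $y=a+cx$ contains a turnstile of every column. Then $0\le a\le M$, and the line $y=a+cx/M^2$ crosses every wall through a box. Join this line at abscissa $-1$ and leave it at abscissa $M^3+1$. The first and last edges have $|w_\perp|\le M$ and $w\cdot u\ge F/2$. By (1), the total excess is at most $2M^{-4}$.

Suppose there is no such line of slope $c$. Given a path from $s_c$ to $t_c$, mark its first point on the vertical midline of each wall. If some marked point has $|y|\ge F$, the path has length at least $2\sqrt2F(1-O(1/M))$, which exceeds $|t_c-s_c|+1$. Otherwise all marked points lie in boxes, and two consecutive ones belong to turnstiles that are not aligned. By (2), the polygonal path through the marked points has total excess at least $1/(16M^3)$, and the given path is at least as long.

Since $|t_c-s_c|\le3M^6$, relative error $M^{-10}$ is enough to distinguish the two cases, and $k^{-21}\le M^{-10}$ for large $k$. Lemma 1 completes the proof. □

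Running the algorithm of Hershberger and Suri [14] once per pair takes $O(nk\log k)$ time, so the bound is nearly tight. In a planar graph, by contrast, $n$ distances between vertices of the outer face take only $O((n+k)\log k)$ time [17]. Taking $\alpha=1$ gives the following.

**Corollary 5** *Under SETH, for no $\gamma>0$ can exact two-point Euclidean distance queries in polygonal domains with $k$ vertices be answered in $O(k^{1-\gamma})$ time after $O(k^{2-\gamma})$ preprocessing time.*

## 5 One Customer at a Time

To match Theorem 3, we need to find one cheapest route in near-linear time. In this section all segments are axis-parallel, and $d$ is $L_1$ or $L_2$.

Let $Z$ be a finite set of points that includes the endpoints of all segments. The graph $G(Z)$ has a vertex for each point of $Z$ and for each segment. It has three kinds of edges:

1. Any two points $p,q\in Z$ are joined by an edge of length $d(p,q)$.
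2. Each point of $Z$ is joined to every segment containing it, by an edge of length zero.
3. For each axis-parallel ray from a point $p\in Z$, the point $p$ is joined to a first segment perpendicular to the ray that it hits at positive distance, if there is one. The length of the edge is that distance.

There are $O(|Z|)$ edges of the last two kinds, and plane sweeps find them in $O(|Z|\log|Z|)$ time. Distances $\delta$ to a segment are well defined, since all its points are at cost zero from one another.

**Lemma 6** *The distance in $G(Z)$ between any two vertices equals their distance $\delta$.*

**Proof.** Every edge can be traveled at a cost no greater than its length. For the converse, it suffices to show that the graph distance between two vertices is at most their distance $d$ as subsets of the plane, because this bound can then be applied to each walk of a cheapest route. We use induction over the finitely many values of this distance.

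The claim is clear for two points. The distance between two segments with disjoint relative interiors is attained at an endpoint of one of them. So we need only consider a point $p$ and a segment $f$.

If $p\in f$, or if the point of $f$ nearest to $p$ is an endpoint, edges of the first two kinds suffice. Otherwise consider the ray from $p$ that meets $f$ perpendicularly, and let $f'$ be the segment joined to $p$ for this ray. If $f'=f$, we are done. If not, the ray hits $f'$ strictly before $f$, at some distance $\lambda>0$. Then $d(f',f)\le d(p,f)-\lambda$, and the induction hypothesis applies to $f'$ and $f$. □

For $L_2$, we handle the edges of the first kind by two known results. Kaplan et al. [16] maintain a planar point set under insertions and deletions, with additively weighted Euclidean nearest neighbor queries, in polylogarithmic amortized expected time per operation. Eppstein [8] shows that dynamic nearest neighbor structures for two sets allow their closest bichromatic pair to be maintained with polylogarithmic overhead. Running Dijkstra's algorithm with such a structure is standard; see Cabello and Jejčič [4].

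**Theorem 7** *For a network of $k$ axis-parallel segments and the $L_2$ distance, an optimal fixed fare can be found in $O(nk\operatorname{polylog}k+n\log n)$ expected time.*

**Proof.** For customer $i$, let $Z$ consist of $s_i$, $t_i$ and the segment endpoints, and run Dijkstra's algorithm on $G(Z)$ from $s_i$. Edges of the last two kinds are relaxed with an ordinary heap.

For the first kind, maintain the minimum of $\delta(s_i,p)+|p-q|$ over settled points $p$ and unsettled points $q$. This is an additively weighted bichromatic closest pair, and settling a point causes one insertion and one deletion. The search takes $\tilde O(k)$ expected time and gives $\sigma_i$ by Lemma 6. Finally, sort the savings. □

## 6 Manhattan Walkways

We now return to networks of horizontal segments, the class used in Theorem 3, but switch to the $L_1$ distance. Let $N=n+k$. We will store the distances between a few vertical lines in compressed form, so that each customer needs only two local searches.

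We use two facts. First, between any points $p$ and $q$ there is a cheapest route that is axis-parallel and $x$-monotone, with every horizontal piece at the height of $p$ or of a segment. To see this, replace each walk by a horizontal move followed by a vertical one. Assuming $x(p)\le x(q)$, replace the abscissa $x(\tau)$ along the route by
$$\min\Big\{x(q),\ \max_{\tau'\le\tau}x(\tau')\Big\}.$$
This keeps the vertical length, none of which was free, and retains only parts of the old horizontal pieces. We call such routes *monotone*.

Second, the graph of Section 5 can be made sparse by the median construction of Clarkson, Kapoor and Vaidya [7]. Project the points of $Z$ horizontally onto a median vertical line, and recurse on the original points strictly on each side. Together with $Z$, the projections form a set $Z'$ of $O(|Z|\log|Z|)$ points.

Any two points of $Z'$ are joined by an $L_1$-shortest path whose bends lie in $Z'$: use the first median line in the recursion that does not leave both strictly on one side. Hence, among the edges of the first kind in $G(Z')$, we need only those joining consecutive points of a horizontal or vertical line. The resulting *sparse graph* has $O(|Z|\log|Z|)$ edges. By Lemma 6, it gives the exact value of $\delta$ between all its vertices, including the added ones. One search in it takes $\tilde O(|Z|)$ time.

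Let $Y$ be the sorted list of the $O(N)$ heights of segments and customer endpoints. Choose vertical lines $x=\xi_0,\dots,x=\xi_h$, from left to right, that enclose the input. We can take $h=O(N^{1/3})$ and ensure that each open slab between consecutive lines contains $O(N^{2/3})$ segment endpoints. For $i\le j$ and $a,b\in Y$, let
$$D_{ij}(a,b)=\delta\big((\xi_i,a),(\xi_j,b)\big).$$
In particular, $D_{ii}(a,b)=|a-b|$.

Monotone routes show that $D_{i,j+1}$ is the min-plus product of $D_{ij}$ and $D_{j,j+1}$. By exchanging the tails of two crossing routes, they also show that $D_{ij}$ is *Monge*:
$$D_{ij}(a,b')+D_{ij}(a',b)-D_{ij}(a,b)-D_{ij}(a',b')\ge0\qquad(a<a',\ b<b'). \tag{5}$$

The *core* of the matrix is the list of nonzero values of (5), with their positions, for consecutive $a,a'$ and consecutive $b,b'$. Its *condensed form* consists of its first row, its first column and its core. Every entry can be recovered from the first row and column and one rectangular range sum over the core.

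The next lemma is where the Manhattan distance helps. Its proof adapts the planarity argument behind Klein's multiple-source shortest paths [17]. The sparse graph need not be planar; what matters is that it represents exact distances in the plane.

**Lemma 8** *For $i<j$, the core of $D_{ij}$ has $O(N\log N)$ elements.*

**Proof.** Clip the network to the strip $\xi_i\le x\le\xi_j$. By monotonicity, this does not change distances within the strip. Build the sparse graph for the clipped segments and the points $(\xi_i,a)$ and $(\xi_j,a)$ with $a\in Y$. Write $\delta_a(v)$ for the distance from $(\xi_i,a)$ to $v$. Call a directed edge $uv$ of length $\lambda$ *tight for $a$* if $\delta_a(v)-\delta_a(u)=\lambda$. Otherwise this difference is less than $\lambda$.

We claim that no edge $uv$ is tight for $a_1$ and $a_3$ but not for $a_2$ and $a_4$, where $a_1<a_2<a_3<a_4$. Suppose otherwise. Represent any segment vertex by one of its endpoints. Draw cheapest monotone routes from the sources $a_1,a_3$ to $u$, and from the sources $a_2,a_4$ to $v$.

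These form two curves in the half-plane $x\ge\xi_i$ whose endpoints alternate on its boundary, so the curves meet. Exchanging tails at a meeting point gives, for some $a\in\{a_1,a_3\}$ and $a'\in\{a_2,a_4\}$,
$$\delta_a(v)+\delta_{a'}(u)\le\delta_a(u)+\delta_{a'}(v).$$
Then $\lambda=\delta_a(v)-\delta_a(u)\le\delta_{a'}(v)-\delta_{a'}(u)<\lambda$, a contradiction. Therefore, as the source moves up through $Y$, each directed edge changes from tight to not tight at most once.

Now fix consecutive heights $a<a'$, and let $\mu$ be the number of directed edges that are tight for $a$ but not for $a'$. The function $\Delta=\delta_{a'}-\delta_a$ changes along at most $\mu$ edges of a shortest-path tree from the source $a$. It thus takes at most $\mu+1$ values.

By (5), $\Delta$ is monotone on the points $(\xi_j,b)$ with $b\in Y$, and its jumps there are exactly the core elements for $a,a'$. There are at most $\mu$ of them. Summing over all consecutive pairs bounds the core by the number of directed edges. □

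Consider a single slab. A segment that meets its interior is *long* if it spans the slab, and *short* otherwise. There are $O(N^{2/3})$ short segments. For a point $p$ of the closed slab, let $\mathcal N_p$ consist of the short segments and the nearest long segments weakly above and weakly below $p$, when they exist.

**Lemma 9** *For $p$ and $q$ in the same closed slab, some cheapest route from $p$ to $q$ rides only on $\mathcal N_p$.*

**Proof.** A cheapest monotone route stays in the slab. If it touches a long segment, the first one it touches belongs to $\mathcal N_p$. Ride that segment to the abscissa of $q$, then walk vertically to $q$. This costs no more than the vertical length of the part of the route it replaces. □

We use the following theorem of Gawrychowski, Gorbachev and Kociumaka [11]. Given the condensed forms of two Monge matrices of order $O(N)$, with $z$ core elements in total, the condensed form of their min-plus product can be computed in $O(N+z\log(2+z))$ time.

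**Lemma 10** *After $\tilde O(N^{5/3})$ preprocessing time, any entry of any matrix $D_{ij}$ can be found in $\tilde O(1)$ time.*

**Proof.** We first obtain access to the entries of $D_{i,i+1}$. Using only the short segments of this slab, tabulate the cost $T(a',b')$ from $(\xi_i,a')$ to $(\xi_{i+1},b')$ for all heights $a',b'$ of short segments. This takes $O(N^{2/3})$ searches in a sparse graph of size $\tilde O(N^{2/3})$. For $a,b\in Y$, the entry $D_{i,i+1}(a,b)$ is the least of the following values:

- $\xi_{i+1}-\xi_i+|a-b|$;
- $|a-y|+|y-b|$, where $y$ is the height of the nearest long segment weakly above or weakly below $a$;
- $|a-a'|+T(a',b')+|b'-b|$, where $a'$ is the nearest height of a short segment weakly above or weakly below $a$, and $b'$ is defined likewise for $b$.

Indeed, each value is at least the cost of some route. The first covers routes with no ride, and the second covers routes that touch a long segment. Any other route may start with a vertical walk to the height of its first ride, and end with a vertical walk from the height of its last ride. These walks pass through some $a'$ and $b'$ as above. So an entry takes $O(\log N)$ time.

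For arbitrary $a<a'$ and $b<b'$, expression (5) is the sum of the core elements in the corresponding block. Core elements are positive, so four entries tell us whether the block contains any. Recursively halving the nonempty blocks finds each core element with $O(\log N)$ such tests. By Lemma 8, we obtain the condensed form in $\tilde O(N)$ further time. Over all slabs, the time so far is $\tilde O(N^{5/3})$.

The remaining matrices follow from $O(h^2)=O(N^{2/3})$ min-plus products. By Lemma 8 and [11], each takes $\tilde O(N)$ time. So does building a range tree for sums over its core. □

**Theorem 11** *For a network of $k$ horizontal segments and the $L_1$ distance, all $n$ savings and an optimal fixed fare can be found in $O((n+k)^{5/3}\operatorname{polylog}(n+k))$ time.*

**Proof.** Apply Lemma 10, and consider a customer $(s,t)$ with $x(s)\le x(t)$. If both points lie in one closed slab, then by Lemma 9 one search for the network $\mathcal N_s$ gives $\delta(s,t)$.

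Otherwise, let $\xi_i$ be the right boundary of a slab containing $s$, and $\xi_j$ the left boundary of a slab containing $t$, so that $i\le j$. Let $A_s$ consist of the heights of $s$ and of the segments of $\mathcal N_s$, and define $A_t$ likewise. Both sets have size $O(N^{2/3})$.

By Lemma 9 and monotonicity, any point of the line $x=\xi_i$ has a cheapest route from $s$ that reaches this line at a height in $A_s$ and then moves vertically. The same holds for $t$ and the line $x=\xi_j$. A monotone route from $s$ to $t$ meets the two lines in order, so
$$\delta(s,t)=\min_{a\in A_s,\ b\in A_t}\Big[\delta\big(s,(\xi_i,a)\big)+D_{ij}(a,b)+\delta\big((\xi_j,b),t\big)\Big].$$

Two searches, for $\mathcal N_s$ and $\mathcal N_t$, give the first and last terms in $\tilde O(N^{2/3})$ time. Adding row and column offsets preserves the Monge property. All row minima of a Monge matrix can be found with a number of entry evaluations linear in its number of rows and columns [1]. Each customer therefore takes $\tilde O(N^{2/3})$ time, and sorting the savings gives the fare. □

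All our hard instances have many customers. They do not address the question of El Shawi, Gudmundsson and Levcopoulos [9] on whether a single quickest path in a general network can be found in subquadratic time.
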